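# A Short Proof of the 4-Approximation for Minimum Vehicle Routing on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an edge-weighted tree with root $r$ and a length bound $D$, minimum vehicle routing asks for the fewest $r$-paths of length at most $D$ that visit every vertex. Nagarajan and Ravi showed that a greedy linear-time algorithm is a 4-approximation for this problem. Their lower bound on the optimum combines induction, a parity argument, Hall's theorem and a two-stage charging scheme. We prove the same lower bound, and hence the same guarantee for the same algorithm, by summing one inequality over the edges of the tree. That inequality is the induction hypothesis for the subtree below the edge. The argument also gives their 2-approximation on trees for vehicles that must return to the root.

## 1 Introduction

Suppose that a depot has to reach all of its customers by a common deadline, using as few vehicles as possible. On a tree there is a natural greedy strategy: find a lowest subtree that is too large for one vehicle, serve it with two, and remove it. The difficulty is to bound the optimum from below. Every removed piece needs at least two vehicles, but one vehicle may work in many pieces.

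Nagarajan and Ravi [3, Theorem 1] proved that this strategy is a 4-approximation. In later work [4] they gave a 2-approximation on trees for the version with closed tours. The two versions are within a factor of 2 in approximability (see [2]), so this is a second route to the ratio 4, with a different algorithm. For tours on trees, Sindelar et al. [5] obtained a 3-approximation in the language of virtual machine packing. Dufay et al. [1] obtained a ratio of about $1.691$, in time polynomial in the number of vertices and $D$, by a reduction to online bin packing. On general metrics, Friggstad and Swamy [2] gave an $O(\log D/\log\log D)$-approximation.

**Problem definition:** The input is a tree $T$ on $n\ge 2$ vertices with root $r$, edge lengths $d_e\ge 0$, and a bound $D$. We write $d(u,v)$ for distance in $T$, $d(F)$ for the total length of an edge set $F$, and $T_v$ for the subtree formed by $v$ and its descendants. An *$r$-path* is a path in the tree metric that starts at $r$. We view it as a walk in $T$, so it may repeat edges. It is *feasible* if its length is at most $D$. The goal is to cover all vertices with the minimum number, $OPT$, of feasible $r$-paths. We assume that $d(r,v)\le D$ for all $v$, since otherwise there is no solution.

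**Our results:** In Section 2 we give a short, self-contained proof of Theorem 1 of [3]. The main step is their Lemma 1, which we also prove in full: $m$ feasible $r$-paths can cover at most $2m-2$ disjoint connected sets that are each too large for one vehicle.

The proof in [3] is by induction on the number $k$ of such sets. It first reduces a counterexample to the case where $k$ is odd and $m=(k+1)/2$. It then uses Hall's theorem to assign the sets to paths, at most two to each. Finally it defines edge capacities from this assignment and charges them in two stages.

We induct on the tree instead, moving the root down and reducing $D$ accordingly. This gives the same inequality at every edge used by the paths, and the lemma follows by summing. The parity argument, the matching, the capacities and the case analysis are all unnecessary. In Section 2.1 the same sum gives the bound for tours.

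The algorithm and the statement of the lemma are due to [3]. So are two ideas that we keep: counting the sets below an edge by induction, and saving one traversal along the route to the endpoint of one path. From memory, the tour bound of [4] is also proved with Hall's theorem, and the lower bound of [5] is computed bottom-up with a reduced capacity at each vertex, in the same spirit as our recursion.

## 2 Vehicle Routing on a Tree

Following [3], a *heavy cluster* is a vertex set that induces a connected subgraph of $T$ and is not covered by any single feasible $r$-path.

We first make $T$ binary, replacing each vertex that has more than two children by copies joined with zero-length edges. This leaves $OPT$ unchanged and at most doubles the number of vertices. Algorithm minTVR of [3] then proceeds as follows, with depth counted in edges.

1. Set $T'=T$.
2. While $T'$ has a vertex other than $r$:
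   - (a) Let $v$ be a deepest vertex for which $T'_v$ is a heavy cluster. If there is none, output a shortest $r$-path covering $T'$ and stop.
   - (b) For each child $w$ of $v$ in $T'$, output a shortest $r$-path covering $T'_w$.
   - (c) Delete $T'_v$ from $T'$.

We use two standard facts about walks in a tree.

- **(F1)** A walk from $x$ to $y$ uses every edge of the tree path from $x$ to $y$, and it traverses each of its other edges at least twice.
- **(F2)** If $x$ and $y$ lie in a subtree $S$, then $S$ is covered by a walk that uses the edges between $x$ and $y$ once and the other edges of $S$ twice. Such a walk is given by a depth-first search from $x$ that always takes the edge towards $y$ last and does not return along it.

**Theorem 1 (Nagarajan and Ravi [3]).** *On tree metrics, minTVR is a linear-time 4-approximation algorithm for minimum vehicle routing. More precisely, it covers all vertices with at most $4\cdot OPT-3$ feasible $r$-paths.*

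**Proof:** By (F1) and (F2), a shortest $r$-path covering $T'_v$ has length $d(r,v)+2a_v-h_v$. Here $a_v$ is the total edge length of $T'_v$, and $h_v$ is the largest distance from $v$ within $T'_v$. Both numbers are determined by their values at the surviving children of $v$, so one post-order pass finds all the subtrees that are deleted. Each path in step 2b is listed as $r$, $v$, and then the vertices of $T'_w$ in order of first visit. The running time is therefore $O(n)$.

The paths output in step 2b are feasible because $v$ is deepest. There are at most two of them. There is also at least one, since a single vertex is never heavy, and so they cover $v$ as well as its descendants in $T'$. A path output in step 2a is feasible because $T'$ is then not heavy. Hence the output is a feasible solution.

The deleted subtrees are disjoint heavy clusters of $T$. If there are $k$ of them, the algorithm outputs at most $2k+1$ paths. Lemma 1 below gives $k\le 2\cdot OPT-2$, and the theorem follows. ■

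**Lemma 1.** *In any rooted tree, if $m\ge 1$ feasible $r$-paths together cover $k$ disjoint heavy clusters, then $k+2\le 2m$.*

For integers this says that $m>\lfloor (k+1)/2\rfloor$, which is the form stated in [3].

**Proof:** We use induction on the number of vertices, for all $D\ge 0$ at once. The claim is trivial if $k=0$, and this includes the one-vertex tree. So let $k\ge 1$. We may assume that the paths visit every vertex, since deleting the unvisited vertices preserves the hypotheses.

Consider an edge $e$ with lower endpoint $v$. Let $m_e\ge 1$ be the number of paths that use $e$, and $k_e$ the number of clusters contained in $T_v$. Regard $T_v$ as an instance with root $v$ and bound $D-d(r,v)$. Each of the $m_e$ paths becomes a feasible $v$-path when its steps outside $T_v$ are dropped, and these $v$-paths cover the $k_e$ clusters. The clusters are still heavy, since prefixing a feasible $v$-path with the tree path from $r$ to $v$ gives a feasible $r$-path. So by induction,

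$$k_e+2\le 2m_e\qquad\text{for every edge } e. \tag{1}$$

Let $E_1,\dots,E_m$ be the edge sets of the paths, and let $P$ be the tree path from $r$ to the endpoint of the first one. We have $d(E_j)\le D$ for all $j$, and $2d(E_1)-d(P)\le D$ by (F1). Therefore

$$\sum_e 2m_e\,d_e-d(P)\;=\;\sum_{j=1}^m 2d(E_j)-d(P)\;\le\;(2m-1)D. \tag{2}$$

Now give each cluster an $r$-path of its own. It goes straight to the top vertex of the cluster, and then covers the cluster using the cluster's edges on $P$ once and its other edges twice. This is possible by (F2), because the edges of $P$ in the cluster, if any, form a path that starts at the top vertex.

These $k$ paths use an edge $e$ exactly $k_e$ times on the way to their clusters. At most one cluster contains $e$, and it adds two more uses, or one if $e\in P$. Each of the $k$ paths is longer than $D$, since the clusters are heavy. Using (1) and then (2), we get

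$$kD\;<\;\sum_e (k_e+2)\,d_e-d(P)\;\le\;\sum_e 2m_e\,d_e-d(P)\;\le\;(2m-1)D .$$

Thus $k<2m-1$, that is, $k+2\le 2m$. ■

### 2.1 Vehicles That Return to the Root

The same argument applies to the version studied in [4]. An *$r$-tour* is a closed walk from $r$, and it is feasible if its length is at most $D$. In this subsection we assume that $2d(r,v)\le D$ for all $v$. A cluster is now heavy if no feasible $r$-tour covers it, and $OPT$ is the minimum number of feasible $r$-tours covering $T$.

**Lemma 2.** *In any rooted tree, if $m\ge1$ feasible $r$-tours together cover $k$ disjoint heavy clusters, then $k+1\le m$.*

**Proof:** As in Lemma 1, we induct on the tree, assume that $k\ge1$ and that every vertex is visited, and define $k_e$ and $m_e$. The instance on $T_v$ now has bound $D-2d(r,v)$, and induction gives $k_e+1\le m_e$ for every edge $e$.

Cover each cluster by going to its top vertex, traversing its edges twice, and returning to $r$. These $k$ tours are each longer than $D$, and together they use $e$ at most $2(k_e+1)$ times. The given tours use $e$ at least $2m_e$ times, by (F1). Hence

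$$kD\;<\;\sum_e 2(k_e+1)\,d_e\;\le\;\sum_e 2m_e\,d_e\;\le\; mD,$$

and so $k<m$. ■

Running minTVR with tours in place of paths therefore covers the tree with at most $2k+1\le 2\cdot OPT-1$ feasible tours. This recovers the ratio 2 of [4].
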